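\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\prox}{\operatorname{prox}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}

\title{Convergence of Plug \& Play Linearized ADMM:\\ a Necessary and Sufficient Condition on Expansive Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laroche, Almansa, Coupet\'e and Tassano showed that the residues of Plug \& Play linearized ADMM vanish when the denoiser is a proximal map and the data term is smooth and strongly convex. Under the same conditions on the parameters, we extend their theorem to non-proximal denoisers and nonconvex data terms, and we prove a converse. Let $\D$ be any locally Lipschitz denoiser such that $I-\D$ is not monotone. The residues vanish on all bounded runs of all admissible multi-frame problems with convex data term if and only if $I+\D$ is the gradient of a strictly convex function. Otherwise a problem with three frames has a cycle. Under a mild growth condition, every such denoiser that is not a gradient fails on an open set of Gaussian problems and initial points.
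\end{abstract}

\section{Introduction}

In a linear inverse problem one looks for an image $x\in\R^n$ given a noisy observation $y\in\R^p$ of $Hx$. A standard estimator minimizes
\begin{equation}\label{eq:E}
E(x)=h(Hx)+\lambda f(x),
\end{equation}
where $h$ measures the fit to $y$ and $f$ is a regularizer. Plug \& Play (PnP) methods \cite{VBW} run a splitting algorithm on \eqref{eq:E} and call a denoiser $\D$ in place of the proximal map of $f$. Laroche et al.\ \cite{LACT} chose linearized ADMM (LADMM), which never inverts $H$. Adapting \cite{LSG}, they analyzed it with penalty $\beta$ and linearization constant $L_x$ such that
\begin{equation}\label{eq:param}
\beta\ge L_h,\qquad L_x\ge\beta\|H\|^2 .
\end{equation}
Their Theorem~1 states that the residues and the gradients of the Lagrangian tend to zero. It assumes that $h$ is strongly convex with $L_h$-Lipschitz gradient, that $E$ is bounded below, and that $\D$ is the proximal map of a possibly nonconvex function.

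Later work widened the range of parameters. LADMM is a form of the Chambolle--Pock method, which was studied for weakly convex $f$ and smooth convex $h$ in \cite{SBMS,TCP}. The best result we know is that of Tapia-Riera, Castera and Papadakis \cite{TCP}. They allow a range larger than \eqref{eq:param} and prove that bounded runs converge when $E$ is semi-algebraic. Without linearization, Themelis and Patrinos \cite{TP} found the tight range of penalties for nonconvex $h$.

All these results need a proximal denoiser. So do the analyses of PnP-ISTA and PnP-ADMM in \cite{Xu,HLP2,PP,Hur}. Minimum mean square error (MMSE) denoisers are proximal \cite{Gri}, but the networks trained to approximate them are generally not even gradients \cite{RS}. Non-gradient denoisers are handled by fixed point theory, which asks for nonexpansiveness \cite{PRTW} or for strong convexity of $h\circ H$ \cite{Ryu}. These conditions are only sufficient. They leave open whether some expansive non-gradient denoiser could have a guarantee as general as that of \cite{LACT}.

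We show in Section~\ref{sec:model} that none can, and we determine the exact class of expansive denoisers that do. Theorem~\ref{th:conv} extends the theorem of \cite{LACT} to nonconvex data terms and to gradient denoisers which need be neither monotone nor Lipschitz. For convex $h$, the eigenvalues of their Jacobian may range over $[-\eta,\infty)$ for any $\eta<1$, whereas a proximal map is confined to $[0,\infty)$. Theorem~\ref{th:iff}, our main result, turns this into a necessary and sufficient condition. It applies to each individual denoiser, which distinguishes it from tightness results that exhibit one bad member of a class, as in \cite{TP,GDT}. Theorem~\ref{th:open} shows that the failure of non-gradient denoisers is stable under perturbation. We are not aware of an earlier characterization of this kind for nonlinear denoisers.

\section{Model}\label{sec:model}

We recall the algorithm, state the convergence theorem, and then turn to its converse. The proofs are in the Appendix.

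\subsection{Plug \& Play linearized ADMM (PnP-LADMM)}

Fix $\beta,L_x>0$. A \emph{run} is a sequence $(x_k,z_k,w_k)_{k\ge0}$ such that
\begin{equation}\label{eq:algo}
\begin{aligned}
v_k&=x_k-\tfrac1{L_x}H^T\big(w_k+\beta(Hx_k-z_k)\big),\\
x_{k+1}&\in\D(v_k),\\
z_{k+1}&=\prox_{h/\beta}(Hx_{k+1}+w_k/\beta),\\
w_{k+1}&=w_k+\beta(Hx_{k+1}-z_{k+1}).
\end{aligned}
\end{equation}
The denoiser is defined on all of $\R^n$ and may be set-valued, with nonempty values. We speak of the \emph{proximal case} when $\D=\prox_{\sigma_d^2f}$ with $\sigma_d^2=\lambda/L_x$. Then \eqref{eq:algo} is LADMM for
\[
\Lag_\beta(x,z,w)=\lambda f(x)+h(z)+\langle w,Hx-z\rangle+\tfrac\beta2\|Hx-z\|^2 .
\]
Constant runs correspond to the solutions of
\begin{equation}\label{eq:fix}
x\in\D\big(x-\tfrac1{L_x}H^T\nabla h(Hx)\big).
\end{equation}
For $k\ge1$ we put $s_k=L_x(v_{k-1}-x_k)+H^T\nabla h(Hx_k)$ and define the total residue
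\[
\rho_k=\|x_k-x_{k-1}\|+\|z_k-z_{k-1}\|+\|w_k-w_{k-1}\|+\|s_k\| .
\]
The point $x_k$ solves \eqref{eq:fix} up to the error $s_k/L_x$ in the input of $\D$. In the proximal case $s_k$ is a Fr\'echet subgradient of $E$ at $x_k$, so $s_k=\nabla E(x_k)$ if $f$ is differentiable.

Two familiar algorithms are special cases. If $H=\sqrt{L_x/\beta}\,I$, the linearization is exact and \eqref{eq:algo} is PnP-ADMM. If the problem is \emph{Gaussian}, that is $h(z)=\|z-y\|^2/(2\sigma^2)$, and if $\beta=1/\sigma^2$, then \eqref{eq:algo} is PnP-ISTA from the second iteration on.

\subsection{Convergence}

Fix a bound $\mu\in[0,\beta/2)$ on the nonconvexity of $h$, and let
\[
\eta_\mu=\frac{\beta-2\mu}{\beta+\mu}\in(0,1].
\]
Convex data terms correspond to $\mu=0$ and $\eta_0=1$.

\begin{assumption}\label{as:h}
The function $h$ is differentiable. The functions $h+\frac\mu2\|\cdot\|^2$ and $\frac{L_h}2\|\cdot\|^2-h$ are convex, and \eqref{eq:param} holds. We then call the problem $(H,h)$ \emph{admissible}.
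\end{assumption}

\begin{assumption}\label{as:D}\leavevmode
\begin{itemize}
\item There are $\eta\in[0,\eta_\mu)$ and a convex $\Psi:\R^n\to\R$ such that $\D(v)+\eta v\subset\partial\Psi(v)$ for all $v$.
\item With $g=\frac{1+\eta}2\|\cdot\|^2-\Psi$, the following function is bounded below:
\[
\E(v)=L_x\,g(v)+\sup_{x}\Big\{h(Hx)-\tfrac{L_x}2\|x-v\|^2\Big\}.
\]
\end{itemize}
\end{assumption}

If $g$ is differentiable, then $\D=I-\nabla g$. The function $\E$ takes over the role of $E$ when no regularizer $f$ exists. It satisfies
\begin{equation}\label{eq:Elow}
\E(v)\ge L_x\,g(v)+h(Hv).
\end{equation}

In the proximal case we take $\eta=0$ and $\Psi=(\sigma_d^2f+\frac12\|\cdot\|^2)^*$. For $x\in\D(v)$ we then have $g(v)=\sigma_d^2f(x)+\frac12\|x-v\|^2$, hence $\E(v)\ge E(x)$. Here $\E$ is the Toland dual \cite{Tol} of $E$. In particular, the hypotheses of \cite[Theorem~1]{LACT} imply our two assumptions with $\mu=\eta=0$.

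\begin{theorem}\label{th:conv}
Under Assumptions~\ref{as:h} and~\ref{as:D}, every run has the following properties.
\begin{itemize}
\item[a)] Suppose that one of the inequalities \eqref{eq:param} is strict, or that $\D$ is single-valued and Lipschitz on $\{v_k\}_{k\ge0}$. Then $\sum_k\rho_k^2<\infty$. In the proximal case, moreover, $\Lag_\beta(x_k,z_k,w_k)$ converges, and $\nabla_z\Lag_\beta$, $\nabla_w\Lag_\beta$ and $\operatorname{dist}(0,\partial_x\Lag_\beta)$ tend to $0$ along the run.
\item[b)] If $\E$ is coercive, the run is bounded.
\item[c)] If the run is bounded and $g,h$ are real analytic, then $\sum_k\rho_k<\infty$. The run converges, $\lim x_k$ solves \eqref{eq:fix}, and $\lim v_k$ is a critical point of $\E$.
\end{itemize}
\end{theorem}

The proviso in a) is absent from \cite{LACT}, but some such condition is needed there too. Take $n=1$, $H=\beta=L_x=1$, $h(z)=z^2/2$, and let $f$ be the indicator function of $\{-1,1\}$. If $z_0=w_0$, then $v_k=0$ for all $k$, and $x_k=(-1)^k$ is a valid choice.

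The bound $\mu<\beta/2$ is the one found in \cite{TP} for ADMM with a proximal step. The value $\eta_0=1$ reflects the classical step size bound $2/L$ for gradient descent on an $L$-smooth $g$, which is the case $H=0$. A similar tolerance for weak convexity is known for the difference-of-convex algorithm \cite{RPG}. Non-proximal gradient denoisers were used in \cite{HLP1}, in a scheme that requires the proximal map of $h\circ H$.

\subsection{Characterization of convergent denoisers}

From now on $\D$ is single-valued. In a problem with $M$ \emph{frames}, the unknown is $(x^1,\dots,x^M)\in(\R^n)^M$, the operator $H$ may mix the frames, and the denoiser is
\[
\D^{\oplus M}(v^1,\dots,v^M)=(\D(v^1),\dots,\D(v^M)).
\]
The frames can be the images of a burst, or color channels denoised separately. If $\D$ is proximal then so is $\D^{\oplus M}$, so the guarantee of \cite{LACT} covers these problems.

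We call $\D$ \emph{expansive} if there are $u,v\in\R^n$ with
\begin{equation}\label{eq:exp}
\langle\D(u)-\D(v),u-v\rangle>\frac{\beta}{\beta+\mu}\,\|u-v\|^2 .
\end{equation}
For $\mu=0$ this says that $I-\D$ is not monotone. For $\mu>0$ it holds as soon as $\D$ leaves two different images unchanged. A \emph{cycle} is a periodic nonconstant run.

\begin{theorem}\label{th:iff}
Fix $\beta,L_x>0$ and $\mu\in[0,\beta/2)$. For a locally Lipschitz expansive denoiser $\D$, the following are equivalent.
\begin{itemize}
\item[(i)] $\D+\eta_\mu I$ is the gradient of a strictly convex function.
\item[(ii)] For every number of frames and every admissible problem, $\rho_k\to0$ on every bounded run.
\item[(iii)] No admissible problem with three frames, $H=\sqrt{L_x/\beta}\,I$ and quadratic $h$ has a cycle.
\end{itemize}
\end{theorem}

Continuous proximal maps are exactly the gradients of differentiable convex functions \cite{GN}. For convex data terms, (i) therefore says that $\D=2P-I$ for an injective proximal map $P$. So the right class consists of reflected proximal maps. By (iii), the same characterization holds for PnP-ADMM.

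Several frames serve only to bring together properties that $\D$ has at different points. The obstruction itself is local and concerns a single image.

\begin{proposition}\label{pr:local}
Let $\D$ be continuous, and differentiable at $\bar v$ with Jacobian $J\ne J^T$. Suppose that $\frac12(J+J^T)$ has at least two eigenvalues, counted with multiplicity, larger than $\beta/(\beta+\mu)$. Then some admissible single-frame problem with $H=\sqrt{L_x/\beta}\,I$ and quadratic $h$ has a cycle. If two eigenvalues are larger than $1$, then so does some admissible single-frame Gaussian problem with invertible $H$ and $\beta=1/\sigma^2$.
\end{proposition}

Suppose that $\D$ is real analytic and meets the eigenvalue condition at one point. Then one frame is enough in (iii). Indeed, the absence of cycles makes the Jacobian symmetric near that point, hence everywhere, and the remaining case in the proof of Theorem~\ref{th:iff} uses one frame.

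The cycles above may be unstable, and they may use equality in \eqref{eq:param}. The next result removes both reservations.

\begin{theorem}\label{th:open}
Fix $\beta,L_x>0$. Let $\D$ be locally Lipschitz, with $\limsup_{\|v\|\to\infty}\|\D(v)\|/\|v\|\le1$. Suppose that $I-\D$ is not monotone and that $\D$ is not a gradient. Then there are a number of frames $M$ and a nonempty open set of tuples $(H,y,\sigma,x_0,z_0,w_0)$, with $H\in\R^{nM\times nM}$, on which the following holds. The Gaussian problem satisfies both inequalities \eqref{eq:param} strictly, the run is bounded, and
\[
\inf_{k\ge1}\|x_{k+1}-x_k\|>0 .
\]
\end{theorem}

Consequently, no larger range of parameters, such as that of \cite{TCP}, can give a general guarantee for one of these denoisers.

Expansiveness cannot be dropped from Theorem~\ref{th:iff}. Recall that $\D$ is \emph{averaged} if, for some $c>0$ and all $u,v$,
\[
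\|\D(u)-\D(v)\|^2\le\|u-v\|^2-c\,\|(I-\D)(u)-(I-\D)(v)\|^2 .
\]
The case $c=1$ is the classical setting of monotone operator splitting.

\begin{proposition}\label{pr:avg}
Let Assumption~\ref{as:h} hold with $\mu=0$. If $\D$ is averaged and \eqref{eq:fix} has a solution, then every run converges and $\lim x_k$ solves \eqref{eq:fix}.
\end{proposition}

If $\D$ is a strict contraction, \eqref{eq:fix} has a solution by Banach's theorem. So for $\mu=0$ every strict contraction satisfies (ii), whether or not it is a gradient.

\section{Examples}

\subsection{MMSE denoisers}

Let $P_X$ be any probability measure on $\R^n$, and let $p_{\sigma_d}$ be the density of $P_X*\mathcal N(0,\sigma_d^2I)$. By Tweedie's formula the MMSE denoiser is $I-\nabla g$ with $g=-\sigma_d^2\log p_{\sigma_d}$. Up to an additive constant,
\[
\tfrac12\|v\|^2-g(v)=\sigma_d^2\log\int\exp\Big(\frac{\langle v,x\rangle-\|x\|^2/2}{\sigma_d^2}\Big)\,dP_X(x).
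\]
This log-Laplace transform is finite everywhere, so it is convex and analytic. By dominated convergence $p_{\sigma_d}$ vanishes at infinity, so $g$ is coercive.

By \eqref{eq:Elow} and Theorem~\ref{th:conv}, every run converges with finite length for every admissible problem with $h$ analytic and bounded below. Nothing is assumed on the prior or on the iterates. For PnP-ISTA and compactly supported priors, see \cite{Hur}. The data term can be the nonconvex Cauchy loss $\sum_i\log(1+(z_i-y_i)^2/\gamma^2)$. For this loss $\mu=L_h/8$, so \eqref{eq:param} already implies $\mu<\beta/2$.

\subsection{Gradient step denoisers}

Let $\D=I-\nabla g$ with $g\ge0$ of class $C^2$, as in \cite{HLP1}. To make $\D$ proximal, \cite{HLP2} trains $\nabla g$ to be a contraction. For $h$ convex and bounded below, Assumption~\ref{as:D} only needs $\nabla^2g\preceq L_gI$ with $L_g<2$, and no lower bound on $\nabla^2g$. If $\nabla^2g$ has an eigenvalue larger than $2$ at some point, the proof of Theorem~\ref{th:iff} gives a single-frame problem with a cycle of period two.

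\subsection{Denoisers without a guarantee}

Let $n\ge2$, and take a compactly supported prior for which $p_{\sigma_d}$ is not log-concave. Add to its MMSE denoiser any smooth compactly supported field that is not a gradient. If this field is small enough, the sum satisfies the hypotheses of Theorem~\ref{th:open}. Closeness to an MMSE denoiser therefore does not preserve the guarantee. Damping does not restore it, since those hypotheses pass from $\D$ to $(1-t)I+t\D$ for all $t\in(0,1]$.

Exact MMSE denoisers can also fail when their noise is correlated. For $P_X=\frac12(\delta_u+\delta_{-u})$ and noise $\mathcal N(0,\Sigma)$, one finds $\D(v)=u\tanh\langle\Sigma^{-1}u,v\rangle$. Theorem~\ref{th:open} applies whenever $\langle u,\Sigma^{-1}u\rangle>1$ and $u$ is not an eigenvector of $\Sigma$.

\section{Conclusion}

The convergence theorem for PnP-LADMM needs neither a proximal denoiser nor a convex data term. Among expansive locally Lipschitz denoisers, the residues vanish on all bounded runs of all admissible problems exactly when $\D+\eta_\mu I$ is the gradient of a strictly convex function.

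The results have three limits. We have kept the range \eqref{eq:param}, and for weakly convex regularizers with convex $h$ the range of \cite{TCP} is larger. The problems that cause failure are built from the denoiser, so we claim nothing about a prescribed blur operator or about the size of the oscillations. Finally, for denoisers that violate \eqref{eq:exp} we give sufficient conditions but no characterization.

\appendix

\section{Convergence of PnP-LADMM}

This section proves Theorem~\ref{th:conv} and Proposition~\ref{pr:avg}. Our Lyapunov function is a forward-backward envelope \cite{PB} of the Lagrangian, written with $g$ so that it makes sense without $f$. The idea of combining an envelope with sharp inequalities for smooth functions comes from \cite{TP}. The finite length argument follows the pattern of \cite{ABS}.

\paragraph{Normalization.} Replace $H$, $z$, $w$ and $h$ by
\[
\sqrt{\beta/L_x}\,H,\qquad\sqrt{\beta/L_x}\,z,\qquad w/\sqrt{\beta L_x},\qquad L_x^{-1}h\big(\sqrt{L_x/\beta}\;\cdot\big).
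\]
This invertible change leaves $x_k$, $v_k$, $\D$ and $\eta_\mu$ unchanged. It divides $\mu,L_h$ by $\beta$ and $\lambda,\E,\Lag_\beta,s_k$ by $L_x$, and it preserves quadratic and Gaussian problems. In both appendices we may thus assume
\[
\beta=L_x=1,\qquad\|H\|\le1,\qquad L_h\le1,\qquad0\le\mu<\tfrac12 .
\]

\paragraph{Notation.} Let $G=I-H^TH\succeq0$ and $\|x\|_G^2=\langle x,Gx\rangle$. For $k\ge1$ put
\begin{gather*}
e_k=x_k-x_{k-1},\qquad a_k=z_k-z_{k-1},\qquad b_k=w_k-w_{k-1},\\
c_k=a_k-b_k,\qquad r_k=\big(\|e_k\|_G^2+\|c_k\|^2\big)^{1/2}.
\end{gather*}
The $z$-update minimizes a strongly convex function. Its optimality condition and \eqref{eq:algo} give
\begin{equation}\label{eq:basic}
v_k=Gx_k+H^T(z_k-w_k)\quad(k\ge0),\qquad w_k=\nabla h(z_k),\quad Hx_k=z_k+b_k\quad(k\ge1).
\end{equation}
The matrix $[G^{1/2},\,H^T]$ has orthonormal rows. Hence
\begin{equation}\label{eq:iso}
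\|Gx+H^Tz\|^2\le\|x\|_G^2+\|z\|^2\quad\text{for all }x,z,\qquad\text{and so}\qquad\|v_k-v_{k-1}\|\le r_k .
\end{equation}

For a differentiable function $\varphi$ write $\Delta_\varphi(z',z)=\varphi(z')-\varphi(z)-\langle\nabla\varphi(z),z'-z\rangle$. Let $\psi=\frac12\|\cdot\|^2-h$. Both $\psi$ and $\frac{1+\mu}2\|\cdot\|^2-\psi$ are convex. By \cite[Theorem~2.1.5]{Nes}, $\nabla\psi$ is $(1+\mu)$-Lipschitz and, with $c=\nabla\psi(z')-\nabla\psi(z)$,
\begin{equation}\label{eq:coco}
\Delta_\psi(z',z)\ge\frac{\|c\|^2}{2(1+\mu)},\qquad\langle c,z'-z\rangle\ge\frac{\|c\|^2}{1+\mu}.
\end{equation}
Note that $c_k=\nabla\psi(z_k)-\nabla\psi(z_{k-1})$ for $k\ge2$.

Finally, define
\begin{align*}
\Lambda(x,z,w)&=h(z)+\langle w,Hx-z\rangle+\tfrac12\|Hx-z\|^2,\\
V&=\Lambda-\tfrac12\|\nabla_x\Lambda\|^2+g(x-\nabla_x\Lambda),\qquad V_k=V(x_k,z_k,w_k),\\
\Lag_k&=g(v_{k-1})-\tfrac12\|x_k-v_{k-1}\|^2+\Lambda(x_k,z_k,w_k).
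\end{align*}
We have $\nabla_x\Lambda(x_k,z_k,w_k)=x_k-v_k$. In the proximal case $\Lag_k=\Lag_\beta(x_k,z_k,w_k)$. Since $w_k=\nabla h(z_k)$,
\begin{equation}\label{eq:breg}
\Lambda(x,z_k,w_k)=h(Hx)+\Delta_\psi(Hx,z_k)\qquad(k\ge1,\ x\in\R^n).
\end{equation}

\begin{lemma}\label{le:x}
For all $k\ge0$ and $x\in\R^n$,
\[
V_k=g(v_k)-\tfrac12\|x-v_k\|^2+\Lambda(x,z_k,w_k)+\tfrac12\|x-x_k\|_G^2 .
\]
In particular $V_k\ge\E(v_k)$ for $k\ge1$.
\end{lemma}
\begin{proof}
As a function of $x$, the right-hand side has Hessian $-I+H^TH+G=0$. At $x_k$ its gradient is $0$ and its value is $V_k$. This proves the identity. By \eqref{eq:breg} we have $\Lambda(x,z_k,w_k)\ge h(Hx)$, and the inequality follows on taking the supremum over $x$.
\end{proof}

\begin{lemma}\label{le:zw}
For $k\ge2$,\quad $\Lambda(x_k,z_{k-1},w_{k-1})-\Lambda(x_k,z_k,w_k)\ge\frac{\eta_\mu}2\|c_k\|^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:breg} the left-hand side equals
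\[
\Delta_\psi(Hx_k,z_{k-1})-\Delta_\psi(Hx_k,z_k)=\Delta_\psi(z_k,z_{k-1})+\langle c_k,Hx_k-z_k\rangle .
\]
We have $Hx_k-z_k=a_k-c_k$. So \eqref{eq:coco} gives the lower bound
\[
\Big(\frac1{2(1+\mu)}+\frac1{1+\mu}-1\Big)\|c_k\|^2=\frac{\eta_\mu}2\|c_k\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{le:descent}
Suppose that the first item of Assumption~\ref{as:D} holds for some $\eta\ge0$, not necessarily smaller than $\eta_\mu$. Put
\[
\delta_k=\Psi(v_k)-\Psi(v_{k-1})-\langle x_k+\eta v_{k-1},v_k-v_{k-1}\rangle\ge0 .
\]
Then for $k\ge2$,
\begin{equation}\label{eq:descent}
V_{k-1}-\frac{\eta_\mu}2r_k^2\ \ge\ \Lag_k\ =\ V_k+\delta_k-\frac\eta2\|v_k-v_{k-1}\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
For the inequality, apply Lemma~\ref{le:x} at index $k-1$ with $x=x_k$, then Lemma~\ref{le:zw}, and use $\eta_\mu\le1$. For the equality, let $\Phi=\frac12\|\cdot\|^2-g=\Psi-\frac\eta2\|\cdot\|^2$. Then
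\begin{align*}
\Lag_k-V_k&=g(v_{k-1})-\tfrac12\|x_k-v_{k-1}\|^2-g(v_k)+\tfrac12\|x_k-v_k\|^2\\
&=\Phi(v_k)-\Phi(v_{k-1})-\langle x_k,v_k-v_{k-1}\rangle=\delta_k-\tfrac\eta2\|v_k-v_{k-1}\|^2 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{le:res}
For $k\ge2$,
\begin{equation}\label{eq:res}
b_k=\tfrac12(b_{k-1}+He_k-c_k),\qquad\rho_k\le\|e_k\|+2r_k+4\|b_k\| .
\end{equation}
Under the proviso of Theorem~\ref{th:conv}\,a), there is a constant $C_0$, depending on the run, such that
\begin{equation}\label{eq:sum}
\sum_{k=1}^N\rho_k^q\le C_0\Big(1+\sum_{k=1}^Nr_k^q\Big)\qquad\text{for all }N\ge1\text{ and }q\in\{1,2\}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, $He_k=a_k+b_k-b_{k-1}$. Substituting $a_k=b_k+c_k$ gives the recursion. Since $x_k=v_k+H^T(w_k+b_k)$,
\[
s_k=v_{k-1}-v_k-H^T\big(\nabla\psi(z_k+b_k)-\nabla\psi(z_k)\big).
\]
So $\|s_k\|\le r_k+\frac32\|b_k\|$. Together with $\|a_k\|\le\|b_k\|+r_k$, this proves \eqref{eq:res}.

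We claim that $\|e_k\|\le C(r_k+r_{k-1})$ for $k\ge3$. There are three cases.
\begin{itemize}
\item If $\|H\|<1$, then $G\succ0$ and the claim is immediate.
\item If $L_h<1$, then $\psi$ is $(1-L_h)$-strongly convex, so $\|a_j\|\le r_j/(1-L_h)$ and $\|b_j\|\le\|a_j\|+r_j$ for $j\ge2$. This bounds $He_k=a_k+b_k-b_{k-1}$, and $\|e_k\|^2\le r_k^2+\|He_k\|^2$.
\item If $\D$ is Lipschitz on $\{v_k\}$, then $\|e_k\|\le C\|v_{k-1}-v_{k-2}\|\le Cr_{k-1}$.
\end{itemize}
It follows that $\|b_k\|\le\frac12\|b_{k-1}\|+C'(r_k+r_{k-1})$. Take $\ell^q$ norms over $3\le k\le N$ and absorb the term with the factor $\frac12$. This gives $\sum_{k\le N}\|b_k\|^q\le C''(1+\sum_{k\le N}r_k^q)$, and \eqref{eq:sum} follows from \eqref{eq:res}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
By \eqref{eq:descent} and \eqref{eq:iso},
\begin{equation}\label{eq:dec}
V_{k-1}-V_k\ge\frac{\eta_\mu-\eta}2\,r_k^2\qquad(k\ge2).
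\end{equation}
By Lemma~\ref{le:x}, $V_k\ge\inf\E$ for $k\ge1$. So $V_k$ decreases to a finite limit $V_*$, and $\sum r_k^2<\infty$.

\medskip\noindent\textbf{a) Residues and gradients.}
Inequality \eqref{eq:sum} with $q=2$ gives $\sum\rho_k^2<\infty$. By \eqref{eq:descent}, $V_{k-1}\ge\Lag_k\ge V_k-\frac\eta2r_k^2$, so $\Lag_k\to V_*$. In the proximal case, at $(x_k,z_k,w_k)$ we have $\nabla_w\Lag_\beta=b_k$ and $\nabla_z\Lag_\beta=-b_k$. Also $v_{k-1}-x_k\in\lambda\,\partial f(x_k)$, so $v_{k-1}-v_k\in\partial_x\Lag_\beta$. These three vectors tend to $0$.

\medskip\noindent\textbf{b) Boundedness.}
Since $\E(v_k)\le V_1$ for $k\ge1$, the sequence $v_k$ is bounded. So is $x_k$, because $\partial\Psi$ is bounded on bounded sets. The recursion in \eqref{eq:res} then bounds $b_k$. Finally, $z_k=Hx_k-b_k$ and $w_k=\nabla h(z_k)$.

\medskip\noindent\textbf{c) Convergence of the iterates.}
Now $\D=I-\nabla g$ is Lipschitz on bounded sets, so \eqref{eq:sum} holds. The function $V$ is analytic. At the $k$-th iterate $\nabla_x\Lambda+\nabla g(v_k)=-e_{k+1}$, so for $k\ge1$ the chain rule gives
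\[
\nabla_xV=-Ge_{k+1},\qquad\nabla_wV=-\nabla_zV=b_k+He_{k+1}=a_{k+1}+b_{k+1}.
\]
Thus $\|\nabla V(x_k,z_k,w_k)\|\le2\rho_{k+1}$.

\L ojasiewicz's inequality \cite{Loj} states that near any point $X$, an analytic function satisfies $|V-V(X)|^\theta\le C\|\nabla V\|$ for some $C>0$ and $\theta\in(0,1)$. The cluster set of the run is compact, and $V=V_*$ on it. A finite cover therefore gives $C$ and $\theta$ such that $(V_k-V_*)^\theta\le C\rho_{k+1}$ for all large $k$.

Put $\varphi_k=(V_k-V_*)^{1-\theta}$. By concavity and \eqref{eq:dec},
\[
r_{k+1}^2\le C'\rho_{k+1}(\varphi_k-\varphi_{k+1})
\]
for all large $k$. This also holds when $V_k=V_*$, since then $r_{k+1}=0$. Hence
\[
r_{k+1}\le\frac{\rho_{k+1}}{2C_0}+\frac{C_0C'}2(\varphi_k-\varphi_{k+1}).
\]
Summing and using \eqref{eq:sum} with $q=1$, we obtain $\sum_{k\le N}r_k\le\frac12\sum_{k\le N}r_k+C''$ for all $N$. So $\sum r_k$ and $\sum\rho_k$ are finite, and the run converges.

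Since $s_k\to0$, the limits satisfy $v_*=x_*-H^T\nabla h(Hx_*)$ and $x_*=\D(v_*)$, which is \eqref{eq:fix}. The first equation says that $x_*$ maximizes the concave function $h(Hx)-\frac12\|x-v_*\|^2$. So $v\mapsto g(v)+h(Hx_*)-\frac12\|x_*-v\|^2$ is a minorant of $\E$ that touches it at $v_*$. By the second equation its gradient vanishes there. Hence $0$ is a Fr\'echet subgradient of $\E$ at $v_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:avg}]
Let $x_*$ solve \eqref{eq:fix}, and put $z_*=Hx_*$, $w_*=\nabla h(z_*)$ and $v_*=x_*-H^Tw_*$. A tilde denotes the difference from these values. Let $d_k=\Delta_h(z_*,z_k)\ge0$. For $k\ge2$,
\[
d_k-d_{k-1}=\langle b_k,\tilde z_k\rangle-\Delta_h(z_k,z_{k-1})\le\langle b_k,\tilde z_k\rangle .
\]
Since $h$ is convex with $1$-Lipschitz gradient, $\langle\tilde z_k,\tilde w_k\rangle\ge\|\tilde w_k\|^2$. By \eqref{eq:basic} and \eqref{eq:iso},
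\[
\|\tilde v_k\|^2\le\|\tilde x_k\|^2-\|\tilde z_k+b_k\|^2+\|\tilde z_k-\tilde w_k\|^2\le\|\tilde x_k\|^2-2(d_k-d_{k-1})-\|b_k\|^2-\|\tilde w_k\|^2 .
\]
Averagedness now gives
\[
\|\tilde x_{k+1}\|^2+2d_k\le\|\tilde x_k\|^2+2d_{k-1}-\|b_k\|^2-\|\tilde w_k\|^2-c\,\|\tilde v_k-\tilde x_{k+1}\|^2 .
\]
So $x_k$ is bounded, and $b_k$, $\tilde w_k$ and $\tilde v_k-\tilde x_{k+1}$ tend to $0$. Also $\tilde x_k-\tilde v_k=H^T(\tilde w_k+b_k)\to0$, hence $e_k\to0$. Every cluster point of $x_k$ therefore solves \eqref{eq:fix}. Repeat the argument with such a point as $x_*$. The nonincreasing sequence $\|\tilde x_{k+1}\|^2+2d_k$ tends to $0$ along a subsequence, so $x_k\to x_*$. By \eqref{eq:basic}, $z_k$ and $w_k$ converge too.
\end{proof}

\section{Necessity of the condition on the denoiser}

We first identify two recursions that PnP-LADMM can reproduce. We then confine them to a plane in which the denoiser both expands and rotates. The mechanism is that of a Neimark--Sacker bifurcation \cite{Kuz}. A winding number replaces the usual smoothness and nondegeneracy conditions, which an arbitrary denoiser need not satisfy. Throughout, $R$ is the rotation of $\R^2$ by $\pi/2$, and
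\[
\hat\D=2\D-I,\qquad\bar a=\frac{1+\mu}{1-\mu}.
\]

\begin{lemma}\label{le:real}
Let $A\in\R^{n\times n}$ be symmetric, let $o\in\R^n$, and let $(v_k)_{k\in\mathbb Z}$ be periodic and nonconstant.
\begin{itemize}
\item[1)] Suppose that $0\preceq A\preceq\bar aI$ and $v_{k+1}=\frac12v_k+\frac12\big(A\hat\D(v_k)+o\big)$. Then an admissible problem with $H=I$ and quadratic $h$ has a cycle.
\item[2)] Suppose that $0\preceq A\prec I$ and $v_{k+1}=A\D(v_k)+o$. Then the Gaussian problem with $H=(I-A)^{1/2}$, $y=H^{-1}o$ and $\sigma=1$ is admissible and has a cycle.
\end{itemize}
\end{lemma}
\begin{proof}
In both cases put $x_{k+1}=\D(v_k)$. A recursion $t_{k+1}=\frac12t_k+u_k$ with periodic input has exactly one periodic solution.

1) Let $C=(I-A)(I+A)^{-1}$, so that $-\mu I\preceq C\preceq I$, and let
\[
h(z)=\tfrac12\langle z,Cz\rangle-\tfrac12\langle(I+C)o,z\rangle .
\]
Let $t_k$ be the periodic solution of $t_{k+1}=\frac12t_k+\frac12\hat\D(v_k)$. The periodic sequence $At_k+o-v_k$ is halved at each step, so it vanishes. Put $z_k=\frac12(t_k+v_k)$ and $w_k=\frac12(t_k-v_k)$. Then
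\[
z_k-w_k=v_k,\qquad\nabla h(z_k)=\tfrac12\big((I-A)t_k-o\big)=w_k,\qquad z_{k+1}+w_{k+1}=x_{k+1}+w_k .
\]
These are the equations \eqref{eq:algo} for $H=I$.

2) Let $w_k$ be the periodic solution of $w_{k+1}=\frac12(w_k+Hx_{k+1}-y)$, and put $z_k=y+w_k$. Then
\[
Gx_k+H^T(z_k-w_k)=Ax_k+o=v_k,\qquad\nabla h(z_k)=w_k,\qquad z_{k+1}+w_{k+1}=Hx_{k+1}+w_k ,
\]
which is again \eqref{eq:algo}. In both cases the run is nonconstant because $v_k$ is.
\end{proof}

\begin{lemma}\label{le:plane}
Let $\vartheta\in(0,1]$. Let $F:\R^2\to\R^2$ be continuous, and differentiable at $0$, with $F(0)=0$ and $F'(0)=I+\kappa R$ for some $\kappa\ne0$. Then there is $\alpha\in(0,1)^2$ such that the map
\[
\xi\mapsto(1-\vartheta)\xi+\vartheta\diag(\alpha)F(\xi)
\]
has a nonconstant periodic orbit.
\end{lemma}
\begin{proof}
1) \textbf{Linear part.} For $\nu$ in the sector $\Omega=\{\nu\in\mathbb C:0<\operatorname{Im}\nu<|\kappa|\operatorname{Re}\nu\}$, put
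\[
\alpha_{1,2}(\nu)=\operatorname{Re}\nu\pm\sqrt{(\operatorname{Re}\nu)^2-|\nu|^2/(1+\kappa^2)}>0 .
\]
The matrix $\diag(\alpha(\nu))(I+\kappa R)$ has trace $2\operatorname{Re}\nu$ and determinant $|\nu|^2$, so its eigenvalues are $\nu$ and $\bar\nu$. Let $\T_\nu$ be the map of the statement with $\alpha=\alpha(\nu)$, and let $T_\nu=\T_\nu'(0)$. Then $T_\nu$ has the nonreal eigenvalue $\zeta(\nu)=1-\vartheta+\vartheta\nu$.

The point $\nu(\omega)=(e^{i\omega}-1+\vartheta)/\vartheta$ lies in $\Omega$ for small $\omega>0$, but not for $\omega=\pi/2$. Let $\omega_0>0$ be its first exit time. As $\omega\uparrow\omega_0$ the square root tends to $0$, so both $\alpha_j$ tend to $\operatorname{Re}\nu(\omega_0)<1$. Choose $\omega\in2\pi\mathbb Q$ slightly smaller than $\omega_0$, and $N\ge1$ with $e^{iN\omega}=1$. Choose a closed disc $U\subset\Omega$ centered at $\nu(\omega)$, so small that $\alpha(\nu)\in(0,1)^2$ on $U$ and that the center is the only zero of $\zeta^N-1$ in $U$.

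2) \textbf{Nonlinear part.} Let $\xi_0=(1,0)$. Since $T_\nu$ has no real eigenvector, $(\xi_0,T_\nu\xi_0)$ is a basis of $\R^2$. Let $P_\nu:\R^2\to\mathbb C$ be the real-linear isomorphism that sends this basis to $(1,\zeta(\nu))$. It is continuous in $\nu$, and $P_\nu T_\nu=\zeta(\nu)P_\nu$ by the Cayley--Hamilton theorem.

As $\varepsilon\downarrow0$, $\varepsilon^{-1}F(\varepsilon\xi)\to F'(0)\xi$ uniformly on bounded sets. Hence the continuous maps
\[
\nu\mapsto P_\nu\big(\varepsilon^{-1}\T_\nu^N(\varepsilon\xi_0)-\xi_0\big)
\]
converge uniformly on $U$ to $\zeta(\nu)^N-1$. The limit has winding number $1$ along $\partial U$. For small $\varepsilon$ the same is true of the map above, so it vanishes at some $\nu\in U$. Then $\T_\nu^N(\varepsilon\xi_0)=\varepsilon\xi_0$.

In the same way, $P_\nu(\varepsilon^{-1}\T_\nu(\varepsilon\xi_0)-\xi_0)$ converges uniformly to $\zeta(\nu)-1$, which has no zero on $U$. So $\varepsilon\xi_0$ is not a fixed point when $\varepsilon$ is small.
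\end{proof}

\begin{lemma}\label{le:rad}
Let $\D$ be locally Lipschitz. If \eqref{eq:exp} holds, there are a point of differentiability $u_1$ and a unit vector $d$ with $\langle d,\D'(u_1)d\rangle>1/(1+\mu)$. If $\D$ is not a gradient, there is a point of differentiability $u_2$ at which $\D'(u_2)$ is not symmetric.
\end{lemma}
\begin{proof}
By Rademacher's theorem, $\D'$ exists almost everywhere. The mollifications of $\D$ converge to $\D$ locally uniformly, and their Jacobians are averages of $\D'$.

If $u_1$ did not exist, the mollifications would satisfy the reverse of \eqref{eq:exp}, with $\le$, for all $u,v$. Then so would $\D$. If $u_2$ did not exist, the mollifications would have zero circulation along all closed polygonal paths. Then so would $\D$, and it would be a gradient.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:local}}

\begin{proof}
Write $\hat\D'(\bar v)=2J-I=S+W$, with $S$ symmetric and $W\ne0$ skew-symmetric. Since $\frac2{1+\mu}-1=1/\bar a$, the matrix $S$ has two eigenvalues larger than $1/\bar a$. So the set of $B_0\in\R^{n\times2}$ with $B_0^T(S-\bar a^{-1}I)B_0\succ0$ is open and nonempty. The polynomial map $B_0\mapsto B_0^TWB_0$ is not identically zero, so it is nonzero at some $B_0$ in this set. Put $B=B_0(B_0^TSB_0)^{-1/2}$. Then $B$ has rank two, and
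\[
B^T\hat\D'(\bar v)B=I+\kappa R\quad\text{with }\kappa\ne0,\qquad B^TB\prec\bar aI .
\]

Apply Lemma~\ref{le:plane} with $\vartheta=\frac12$ to $F(\xi)=B^T(\hat\D(\bar v+B\xi)-\hat\D(\bar v))$. It gives $\alpha$ and a nonconstant periodic orbit $(\xi_k)$. Put
\[
A=B\diag(\alpha)B^T,\qquad o=\bar v-A\hat\D(\bar v),\qquad v_k=\bar v+B\xi_k .
\]
Then $0\preceq A\prec\bar aI$ and $v_{k+1}=\frac12v_k+\frac12(A\hat\D(v_k)+o)$. Part 1 of Lemma~\ref{le:real} gives a cycle.

For the second claim, repeat the construction with $(\D,1,1)$ in place of $(\hat\D,\bar a,\vartheta)$, and use part 2 of Lemma~\ref{le:real}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:iff}}

\begin{proof}
\textbf{(i) implies (ii).} Property (i) passes to $\D^{\oplus M}$, so we may argue with one frame. Write $\D+\eta_\mu I=\nabla\Psi$ and consider a bounded run. Lemma~\ref{le:descent} with $\eta=\eta_\mu$ gives
\[
V_{k-1}-V_k\ge\Delta_\Psi(v_k,v_{k-1})+\frac{\eta_\mu}2\big(r_k^2-\|v_k-v_{k-1}\|^2\big).
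\]
Both terms on the right are nonnegative and $V_k$ is bounded, so both tend to $0$. The function $\Delta_\Psi$ is continuous, and it is positive off the diagonal. By compactness, $v_k-v_{k-1}\to0$. It follows that $r_k\to0$, and that $e_k\to0$ because $\D$ is Lipschitz on bounded sets. Now \eqref{eq:res} gives $b_k\to0$ and $\rho_k\to0$.

\medskip\noindent\textbf{(ii) implies (iii).} A cycle is a bounded run along which $\rho_k$ does not tend to $0$.

\medskip\noindent\textbf{(iii) implies (i).} Suppose first that $\D$ is not a gradient, and take $u_1,u_2$ from Lemma~\ref{le:rad}. At $(u_1,u_1,u_2)$ the Jacobian of $\D^{\oplus3}$ is block diagonal and not symmetric. Each of the first two blocks gives its symmetric part an eigenvalue larger than $1/(1+\mu)$. Proposition~\ref{pr:local}, applied to $\D^{\oplus3}$, contradicts (iii).

Suppose next that $\D$ is a gradient and that (i) fails. Then $\D+\eta_\mu I$ is not strictly monotone. So there are $u\ne v$ such that, with $d=u-v$,
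\[
\langle\D(u)-\D(v),d\rangle\le-\eta_\mu\|d\|^2 .
\]
The vector $d'=\hat\D(v)-\hat\D(u)$ satisfies $\langle d',d\rangle\ge(1+2\eta_\mu)\|d\|^2=3\|d\|^2/\bar a$. Hence $A=3dd^T/\langle d',d\rangle$ satisfies $0\preceq A\preceq\bar aI$ and $Ad'=3d$.

Choose $o$ so that the recursion in part 1 of Lemma~\ref{le:real} sends $v$ to $u$. It then sends $u$ to $u+\frac12d-\frac12Ad'=v$. This gives a single-frame cycle of period two. The same construction applies to $\D^{\oplus3}$ with the points $(u,v,v)$ and $(v,v,v)$, which contradicts (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{th:open}}

\begin{proof}
We build a planar map that traps an annulus and has no fixed point in it. We then realize this map by a Gaussian problem, and finally perturb the problem.

\medskip\noindent\textbf{a) The planar map.}
Take $u_1,d,u_2$ from Lemma~\ref{le:rad} with $\mu=0$, and put
\[
\phi(t)=\langle d,\D(u_1+td)-\D(u_1)\rangle,\qquad\gamma=\phi'(0)>1 .
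\]
Choose $Q\in\R^{n\times2}$ with orthonormal columns such that $Q^T\D'(u_2)Q=S+\kappa R$, with $S$ symmetric and $\kappa>0$. By the growth condition and local Lipschitz continuity, there is $K\ge1$ with $\|\D(u_2+u)-\D(u_2)\|\le K\|u\|$ for all $u$. Fix positive rationals $\alpha,\alpha'$ with
\begin{equation}\label{eq:weights}
\alpha+2K\alpha'<1<\alpha\gamma-2K\alpha' .
\end{equation}

For an integer $N\ge3$ let $\chi_j=(\cos\frac{2\pi j}N,\sin\frac{2\pi j}N)$, so that $\frac2N\sum_{j=1}^N\chi_j\chi_j^T=I$. For a rational $\tau>0$ define $F=\alpha F_1+\alpha'F_2$, where
\[
F_1(\xi)=\frac2N\sum_{j=1}^N\phi(\langle\chi_j,\xi\rangle)\chi_j,\qquad
F_2(\xi)=\frac1\tau\sum_{P\in\{Q,QR\}}P^T\big(\D(u_2+\tau P\xi)-\D(u_2)\big).
\]
We have $F_1'(0)=\gamma I$, $F_2'(0)=(\operatorname{tr}S)I+2\kappa R$ and $\|F_2(\xi)\|\le2K\|\xi\|$.

\medskip\noindent\textbf{b) The annulus.}
For every $\varepsilon>0$ the growth condition gives $C_\varepsilon$ with $|\phi(t)|\le(1+\varepsilon)|t|+C_\varepsilon$. Therefore
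\[
\|F_1(\xi)\|\le\Big(\frac2N\sum_j\phi(\langle\chi_j,\xi\rangle)^2\Big)^{1/2}\le(1+\varepsilon)\|\xi\|+\sqrt2\,C_\varepsilon .
\]
By \eqref{eq:weights} there is a radius $\ell_2$, independent of $N$ and $\tau$, such that $\|F(\xi)\|<\ell_2$ on the disc $\|\xi\|\le\ell_2$. By differentiability at $u_2$, we can fix $\tau$ so small that $\langle F_2(\xi),R\xi\rangle\ge\kappa\|\xi\|^2$ on this disc.

For $\xi=\ell(\cos\omega,\sin\omega)$ in the disc,
\[
\langle F_1(\xi),R\xi\rangle=\frac2N\sum_{j=1}^N\phi(\ell\cos t_j)\,\ell\sin t_j,\qquad t_j=\frac{2\pi j}N-\omega .
\]
Let $K'$ be a Lipschitz constant of $\phi$ on $[-\ell_2,\ell_2]$. The function $t\mapsto\phi(\ell\cos t)\,\ell\sin t$ is odd, $2\pi$-periodic and $2K'\ell^2$-Lipschitz. Its integral over a period is zero, so the sum above is at most $8\pi K'\ell^2/N$ in absolute value. Fix $N$ so large that, with $c=\alpha'\kappa/2$,
\begin{equation}\label{eq:rot}
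\langle F(\xi),R\xi\rangle\ge c\|\xi\|^2\qquad\text{for }\|\xi\|\le\ell_2 .
\end{equation}

By \eqref{eq:weights} there is $\ell_0\in(0,\ell_2)$ such that $\|F(\xi)\|>\|\xi\|$ for $0<\|\xi\|\le\ell_0$. By \eqref{eq:rot}, $\|F(\xi)\|\ge c\ell_0$ for $\ell_0\le\|\xi\|\le\ell_2$. Choose $0<\ell_1<\min(\ell_0,c\ell_0)$. Then $F$ maps the annulus $\mathcal A=\{\ell_1\le\|\xi\|\le\ell_2\}$ into its interior. By \eqref{eq:rot}, $F$ has no fixed point in $\mathcal A$.

\medskip\noindent\textbf{c) Realization.}
By construction,
\[
F(\xi)=\sum_i\frac{m_i}m\,B_i^T\big(\D(\bar v^i+B_i\xi)-\D(\bar v^i)\big)
\]
with positive integers $m_i,m$. The triples $(m_i/m,B_i,\bar v^i)$ are $(2\alpha/N,d\chi_j^T,u_1)$ for $1\le j\le N$, and $(\alpha'/\tau^2,\tau P,u_2)$ for $P\in\{Q,QR\}$.

Let $M=\sum m_i$. Stack $m_i$ copies of each $B_i$ into $B\in\R^{nM\times2}$, and stack the corresponding points into $\bar v\in\R^{nM}$. Then $B^TB/m=(\alpha+2\alpha')I$. So $B$ is injective, and $A=BB^T/m$ satisfies $0\preceq A\prec I$. Put
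\[
\Pi(v)=\tfrac1mB^T\big(\D^{\oplus M}(v)-\D^{\oplus M}(\bar v)\big),\qquad\T(v)=\bar v+B\Pi(v)=A\D^{\oplus M}(v)+o,
\]
where $o=\bar v-A\D^{\oplus M}(\bar v)$. We have $\Pi(\bar v+B\xi)=F(\xi)$.

Let $\K=\bar v+B\mathcal A$, and let $\K_\varepsilon$ be its closed $\varepsilon$-neighborhood. By b) and compactness, we can fix $\varepsilon>0$ such that $\Pi(\K_\varepsilon)\subset\mathcal A$ and
\begin{equation}\label{eq:trap}
\T(\K_\varepsilon)\subset\K,\qquad\|\T(v)-v\|\ge2\varepsilon\quad\text{for all }v\in\K_\varepsilon .
\end{equation}

\medskip\noindent\textbf{d) Perturbation.}
Let $H_0=(I-A)^{1/2}$, $y_0=H_0^{-1}o$ and $\bar w=\max_{\K_\varepsilon}\|\D^{\oplus M}\|+\|y_0\|+1$. Consider a Gaussian problem with $\|H\|<1$, $\sigma>1$ and $\|y-y_0\|<1$. By \eqref{eq:basic}, its runs satisfy
\[
w_{k+1}=\frac{w_k+Hx_{k+1}-y}{1+\sigma^2},\qquad v_{k+1}=(I-H^TH)\D^{\oplus M}(v_k)+H^Ty+(\sigma^2-1)H^Tw_{k+1}.
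\]
Suppose that $v_k\in\K_\varepsilon$ and $\|w_k\|\le\bar w$. The first equation gives $\|w_{k+1}\|\le\bar w$. The second gives $\|v_{k+1}-\T(v_k)\|\le\varepsilon$, provided $(H,y,\sigma)$ lies in a small open neighborhood of $(H_0,y_0,1)$ which does not depend on the run. By \eqref{eq:trap}, $v_{k+1}\in\K_\varepsilon$.

Now take all tuples with $(H,y,\sigma)$ as above, $v_0$ in the interior of $\K_\varepsilon$, and $\|w_0\|<\bar w$. They form an open set. It is nonempty: since $\|H_0\|\le1$ there are such triples $(H,y,\sigma)$, and we can take $x_0\in\K$, $z_0=Hx_0$ and $w_0=0$.

By induction, these runs satisfy $v_k\in\K_\varepsilon$ and $\|w_k\|\le\bar w$ for all $k$, so they are bounded. Finally, for $k\ge1$,
\begin{align*}
\|x_{k+1}-x_k\|&\ge\|A(x_{k+1}-x_k)\|=\|\T(v_k)-\T(v_{k-1})\|\\
&\ge\|\T(v_k)-v_k\|-\|v_k-\T(v_{k-1})\|\ge\varepsilon .\qedhere
\end{align*}
\end{proof}

\end{document}
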